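# How Much More Salient Can a Later Cluster Be? Sharp Bounds on Factor Variances in Exact Sequential Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the qualitative factor analysis (QFA) methods of Mirkin (1987), a factor may account for more variance than those found before it. We determine how much more when every step is solved exactly. For methods QFA-0 and QFA-1, with any set of admissible structures, the variance of a factor is at most $4\sqrt n$ times that of the factor found $n$ steps earlier. The bound holds for matching pursuit with an arbitrary dictionary, and in that generality we find the best constant for every $n$. The order $\sqrt n$ is attained in additive clustering itself. For QFA-1 with positive weights and all subsets admissible, we construct very large similarity matrices whose first $n+1$ factor variances increase strictly, by a total ratio of at least $\sqrt n/130$.

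**Keywords:** Additive clustering; Qualitative factor analysis; Factor variance; Matching pursuit; Stopping rules.

## Introduction

The additive clustering model of Shepard and Arabie (1979) represents a similarity matrix as a constant plus a positively weighted sum of Boolean cluster matrices. Mirkin (1987) fits this model, and more general ones, one term at a time. His Theorem 3 divides the variance of the data into factor variances. These are used like the eigenvalues in principal components analysis: to rank the factors, to choose their number, and to dismiss the late ones as noise.

Unlike eigenvalues, factor variances need not decrease. Those of Mirkin's QFA-1 solution (his Table 4) begin 21.3, 31.7, 5.0, 5.4, 9.3 percent. He names two causes, the heuristic search for a cluster and the discreteness of the structures fitted. For small matrices the first can be removed by exact algorithms (Hansen, Jaumard, and Meyer 2000). The purpose of this article is to measure the second. We show that with exact steps a factor variance can grow by a ratio of order $\sqrt n$ in $n$ steps, and by no more.

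Exact QFA-0 and QFA-1 are instances of matching pursuit (Mallat and Zhang 1993), also called the pure greedy algorithm. Its convergence was proved by Jones (1987), and its worst-case rate was determined in a series of papers (DeVore and Temlyakov 1996; Livshitz and Temlyakov 2003; Sil'nichenko 2004; Klusowski and Siegel 2023). Those results concern the decay of the residual. We know of no published sharp bound on the growth of the individual terms. Comparing two residuals, in the manner of Jones, gives the ratio $(1+\sqrt n)^2$; our upper bound comes from comparing all of them at once. Our first example borrows from Livshitz and Temlyakov the device of giving each dictionary vector one new coordinate. The second uses a truncated form of the conditional linear scheme for correlated binary variables (Qaqish 2003).

The paper has five parts. Part 1 describes the methods. Part 2 proves the upper bound and derives a guarantee for stopping. Part 3 shows that the constant cannot be improved for arbitrary dictionaries. Part 4 shows that the order cannot be improved for additive clustering by QFA-1 with positive weights. Part 5 gives a small example.

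## 1. Sequential Fitting and Factor Variances

Consider $N\times N$ matrices with the main diagonal excluded. Let $(\mathbf A,\mathbf B)$ be the mean of $a_{ij}b_{ij}$ over $i\ne j$, and let $\|\cdot\|$ be the corresponding norm. For a Boolean matrix $\mathbf R$, let $\epsilon(\mathbf R)$ be its proportion of ones and $\sigma^2(\mathbf R)=\epsilon(\mathbf R)(1-\epsilon(\mathbf R))$ its variance. Fix a set $\bar E$ of admissible Boolean matrices. In additive clustering, $\bar E$ consists of the indicators $\mathbf R^S$ of $S\times S$ for all subsets $S$ of units.

A step of QFA-1 approximates the current residual by $\lambda\mathbf R+\mu$, with $\mathbf R\in\bar E$, and subtracts the approximation. The factor variance of step $t$ is $w_t=\lambda_t^2\sigma^2(\mathbf R^t)$. QFA-0 does the same with $\mu=0$, and its factor variance, which we also write $w_t$, is $\lambda_t^2\epsilon(\mathbf R^t)$.

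The weights may be *signed*, or they may be required to be *positive*, as in the additive clustering model and in Mirkin's description of his algorithms. A run is *exact* if every step attains the global least squares minimum, with ties broken arbitrarily.

Form a *dictionary* $\mathcal D$ of unit vectors as follows. For QFA-0 take $\mathbf R/\|\mathbf R\|$ for nonzero $\mathbf R\in\bar E$. For QFA-1 take $(\mathbf R-\epsilon(\mathbf R))/\sigma(\mathbf R)$ for nonconstant $\mathbf R\in\bar E$, and center the data. For signed weights, include the negatives of these vectors. If $r_t$ is the residual before step $t$, an exact run satisfies

$$r_{t+1}=r_t-s_tg_t,\qquad g_t\in\mathcal D,\qquad s_t=(r_t,g_t)=\max_{g\in\mathcal D}(r_t,g),\qquad w_t=s_t^2. \tag{1}$$

We call $(r_t,g)$ the *score* of $g$. The process stops if no score is positive, so we consider only steps with $s_t>0$. Note that $\|r_{t+1}\|^2=\|r_t\|^2-w_t$.

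A *pursuit* is any process (1), for any set $\mathcal D$ of unit vectors in a real inner product space.

One case is immediate. In QFA-0 with positive weights, the residual entries can only decrease and the dictionary vectors are nonnegative, so $w_t$ never increases. This argument fails once either negative weights or the additive constant is allowed.

## 2. An Upper Bound for All Admissible Structures

Define

$$K_n=\frac1{(2n)^n}\prod_{k=1}^n\frac{(2k)^{2k}}{(2k-1)^{2k-1}},$$

so that $K_1=2$ and $K_2=64/27$.

**Theorem 1** *Every pursuit, and in particular every exact run of QFA-0 or QFA-1 with any $\bar E$ and with signed or positive weights, satisfies*

$$w_{t+n}\le K_n^2\,w_t\qquad(n\ge1).$$

*Moreover, $3.94\sqrt n<K_n^2\le4\sqrt n$.*

*Proof* We may start the process at step $t$. So put $m=n+1$; we must show that $s_m\le K_ns_1$.

*Comparing the residuals.* For numbers $\delta_1,\dots,\delta_m\ge0$, put

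$$y_t=\sum_{i\le t}\delta_i(r_i-r_t),\qquad b_t=\sum_{i\le t}\delta_is_i,\qquad d_t=\sum_{i\le t}\delta_i(s_t-s_i).$$

Then $y_1=0$ and $y_{t+1}=y_t+(b_t+d_t)g_t$, with $b_t+d_t\ge0$. Since $(r_i,g_t)\le s_i$, we have $(y_t,g_t)\le-d_t$. Therefore

$$\|y_{t+1}\|^2\le\|y_t\|^2+b_t^2-d_t^2,\qquad d_m\le\|y_m\|.$$

Provided that $d_m\ge0$, it follows that

$$\sum_{t\le m}d_t^2\le\sum_{t\le n}b_t^2. \tag{2}$$

*Passing to a regular sequence.* Put $F_1=1$. For $t\le n$, put $f_t=F_t/(2(m-t))$ and $F_{t+1}=F_t-f_t$. Finally put $f_m=F_m$. Thus $F_t=f_t+\dots+f_m$. For $t<n$ and $k=m-t$ we have $f_{t+1}/f_t=(2k-1)/(2k-2)>1$.

Let $L_t=\min(s_t,\dots,s_m)$, a nondecreasing sequence. For $t\le n$ define

$$W_t=\max_{i\le t}f_i/L_i,\qquad \tilde s_t=f_t/W_t,\qquad \tilde\delta_t=W_t-W_{t-1}\ge0,$$

where $W_0=0$. Set $\tilde s_m=s_m$ and $\tilde\delta_m=0$.

Then $\tilde s_t\le L_t\le s_t$ for all $t$, and $\tilde s_t=L_t$ whenever $\tilde\delta_t>0$. The sequence $\tilde s_t$ is nondecreasing, because $\tilde s_{t+1}=\min(\tilde s_tf_{t+1}/f_t,\,L_{t+1})$ for $t<n$, and $\tilde s_m=L_m$. Define $\tilde b_t$ and $\tilde d_t$ from $\tilde s$ and $\tilde\delta$ by the formulas for $b_t$ and $d_t$.

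For each $i$, let $i^*\ge i$ be the first index with $s_{i^*}=L_i$. Apply the first part of the proof with $\delta_j=\sum_{i:\,i^*=j}\tilde\delta_i$. This gives

$$0\le b_t=\sum_{i:\,i^*\le t}\tilde\delta_i\tilde s_i\le\tilde b_t,\qquad d_t\ge\sum_{i:\,i^*\le t}\tilde\delta_i(\tilde s_t-\tilde s_i)=\tilde d_t\ge0.$$

The last equality holds because the omitted terms vanish: if $i\le t<i^*$ and $\tilde\delta_i>0$, then $\tilde s_i\le\tilde s_t\le L_t=L_i=\tilde s_i$. Hence (2) holds for $\tilde b$ and $\tilde d$ as well.

*Bounding the product.* For $t\le n$ we have $\tilde b_t=f_t-\tilde d_t$. Substituting this in (2), and using $\tilde d_m^2\ge2f_m\tilde d_m-f_m^2$, we obtain

$$2\sum_{t\le m}f_t\tilde d_t\le\sum_{t\le m}f_t^2=1-2\sum_{t\le n}f_tF_{t+1}.$$

Let $\rho_t=\tilde s_{t+1}/\tilde s_t$. Since $\tilde d_1=0$ and $\tilde d_{t+1}-\tilde d_t=(\rho_t-1)f_t$, the left side equals $2\sum_{t\le n}(\rho_t-1)f_tF_{t+1}$. Thus

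$$\sum_{t\le n}\rho_tf_tF_{t+1}\le\tfrac12.$$

The definition of $f_t$ gives $\prod_{t\le n}f_tF_{t+1}=\prod_{k=1}^n(2k-1)^{2k-1}/(2k)^{2k}$. By the inequality of arithmetic and geometric means,

$$s_m/s_1\le\prod_{t\le n}\rho_t\le K_n.$$

*Estimating $K_n$.* With $x=1/(2j+1)$,

$$K_{j+1}/K_j=(1+x)^{j+1}(1-x)^j. \tag{3}$$

Expanding in powers of $x$ gives

$$\frac14\log\frac{j+1}j-\log\frac{K_{j+1}}{K_j}=\sum_{i\ge2}\frac{(i-1)\,x^{2i-1}}{2i(2i-1)}.$$

This sum is positive and at most $x^3/(12(1-x^2))\le1/(144j(j+1))$. Summing over $j<n$ yields $4e^{-1/72}\sqrt n\le K_n^2\le4\sqrt n$. Q.E.D.

The theorem gives a guarantee for stopping that involves neither $N$ nor the number of further steps.

**Corollary** *If step $t$ of a pursuit accounts for a share $\nu$ of $\|r_t\|^2$, then no later step accounts for more than a share $4\sqrt\nu$ of $\|r_t\|^2$.*

*Proof* Fix $m>t$, and let $i$ be the last index in $[t,m]$ with $w_i\le w_t$. If $i=m$, there is nothing to prove. Otherwise $(m-i)w_t\le w_{i+1}+\dots+w_m\le\|r_t\|^2$, so $m-i\le1/\nu$. Theorem 1 then gives $w_m\le4w_t/\sqrt\nu=4\sqrt\nu\,\|r_t\|^2$. Q.E.D.

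## 3. The Constant Is Best Possible

**Theorem 2** *For every $n\ge1$ and every $\kappa<K_n$, there is a pursuit with $s_{n+1}>\kappa s_1$ whose dictionary is a finite subset of $\mathbb R^{n+1}$ closed under change of sign.*

*Proof* Let $x_t=1/(2(n-t)+1)$ for $t<n$, and let $1/2\le x_n<1$. Put $\eta_1=1$ and $\eta_{t+1}^2=\eta_t^2(1-x_t^2)$, with $\eta_t>0$. In an orthonormal basis $e_1,\dots,e_{n+1}$, define

$$g_t=\eta_te_t-\sum_{v<t}x_v\eta_ve_v,\qquad t=1,\dots,n+1.$$

These are linearly independent unit vectors. For $v<u$,

$$(g_v,g_u)=-\phi_v,\qquad\text{where }1+\phi_v=\eta_v^2(1+x_v).$$

For $v\le n$ we have $\eta_v^2\ge1-\sum_{i<v}x_i^2\ge1-1/(4(n-v+1))$, and so $0<\phi_v\le x_v$.

Take $\mathcal D=\{\pm g_t\}$, and choose $r_1$ with $(r_1,g_u)=1$ for all $u$. Select $g_1,g_2,\dots$ in order. Before step $t$, all $g_u$ with $u\ge t$ have the same score $s_t$, and $s_{t+1}=(1+\phi_t)s_t$. For $u<t$, the score of $g_u$ is

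$$\phi_u\sum_{u<v<t}s_v\in[0,\;x_u(n-u)s_t]\subset[0,\;s_t/2].$$

The process is therefore a pursuit. Finally,

$$s_{n+1}/s_1=\prod_{v\le n}(1+x_v)(1-x_v^2)^{n-v},$$

which by (3) tends to $K_n$ as $x_n\to1$. Q.E.D.

The ties can be removed by taking $(r_1,g_u)=1-\varepsilon u$ with $\varepsilon>0$ small.

The same example shows that, for arbitrary dictionaries, the square root in the Corollary cannot be replaced by a higher power. Take $x_n=1/2$, so that $s_{n+1}=\frac34K_n$. The $u$-th coordinate of $r_1$ is $\eta_u^{-1}\prod_{v<u}(1+x_v)$, and its square is $O(n/(n-u+2))$. Hence $n\le\|r_1\|^2=O(n\log n)$. The first step has share $\nu\le1/n$, while the last has a share of at least a constant times $\sqrt{\nu/\log(1/\nu)}$.

## 4. Additive Clustering with Growing Factor Variances

In Part 3 we were free to choose the dictionary. In additive clustering the dictionary is given, and all subsets of units compete at every step.

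**Theorem 3** *For every $n\ge1$ there is a symmetric nonnegative similarity matrix on which every exact run of QFA-1, with positive weights and all subsets admissible, satisfies*

$$0<w_1<w_2<\dots<w_{n+1},\qquad w_{n+1}\ge\frac{\sqrt n}{130}\,w_1.$$

We first construct clusters whose correlations imitate those of Part 3. We then show, for an infinite population, that these clusters are optimal within a certain linear family. Finally, we add to the similarities a term that penalizes all clusters outside that family.

Put $m=n+1$ and $\tau(q)=\sqrt{q(2-q)}$. For $t=0,1,\dots,m$, let

$$k_t=10^4+m-t,\qquad q_t=k_t^{-1/2},\qquad p_t=1-q_t,\qquad\tau_t=\tau(q_t).$$

Both $q_t$ and $\tau_t$ increase with $t$, and $q_t\le1/100$. We often use the inequality $\sum_{v<t}k_v^{-2}\le1/k_t$.

The *type* of a unit is a point of $\Omega=\{0,1\}^{m+1}$. The coordinate functions $z_0,\dots,z_m$ on $\Omega$ indicate membership in the intended clusters.

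**Lemma 1** *There is a probability distribution $\pi$, positive at every point of $\Omega$, such that $Ez_t=p_t$ and the covariances $C_{vu}$ of $z_v$ and $z_u$ satisfy*

$$C_{vu}=-\psi_v\tau_v\tau_u\quad(v<u),\qquad\text{where}\quad\frac{1-21q_v}{8k_v}\le\psi_v\le\frac1{3k_v}. \tag{4}$$

*Proof* We generate the variables $\xi_t=1-z_t$ in turn, starting from $M_0=0$. Given the past, let $\xi_t=1$ with probability $\theta_t=q_t-\tau_tM_t$, and put

$$M_{t+1}=M_t+I_t\,\frac{\xi_t-\theta_t}{2k_t\tau_t},$$

where $I_t$ is the indicator of the event $|M_t|\le\sqrt{q_t}/4$.

An increment is at most $1/(2k_t\tau_t)\le\sqrt{q_t}/4$ in absolute value. By induction, $|M_t|\le\sqrt{q_t}/2$ and $0<\theta_t<2q_t$. So the distribution is well defined and positive everywhere.

Since $M_t$ is a martingale with mean zero, $E\xi_t=q_t$. For $v<u$ we have $C_{vu}=-\tau_uE[\xi_vM_{v+1}]$. This has the form (4), with

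$$\psi_v=\frac{E[I_v\theta_v(1-\theta_v)]}{2k_v\tau_v^2}-EM_v^2.$$

The numerator is at most $q_v$, which gives the upper bound on $\psi_v$. It also gives

$$EM_v^2\le\sum_{j<v}\frac1{4k_j^2(2-q_j)}\le\frac{1+q_v}{8k_v}.$$

By Chebyshev's inequality and $1/k_v=q_v^2$, the event $I_v=0$ has probability at most $4q_v$. The numerator is therefore at least $(1-2q_v)(q_v-8q_v^2)\ge q_v(1-10q_v)$. Since $\tau_v^2\le2q_v$, the lower bound follows. Q.E.D.

In the infinite population, a matrix becomes a kernel on $\Omega\times\Omega$, with the scalar product of $L^2(\pi\times\pi)$. A cluster becomes a *profile* $z:\Omega\to[0,1]$, which gives the fraction of each type that it contains. If $Ez=p=1-q$ with $0<p<1$, the score of $z$ for a kernel $a$ of mean zero is

$$\Phi(a,z)=\frac{(a,z\otimes z)}{p\,\tau(q)}.$$

The functions $h_u=z_u-p_u$ are linearly independent. So there is a function $\ell_0$ of mean zero with $2E[\ell_0h_u]=\tau_u$ for all $u$. Starting from $a_0=\ell_0\otimes1+1\otimes\ell_0$, define

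$$s_t=\Phi(a_t,z_t),\qquad\lambda_t=\frac{s_t}{p_t\tau_t},\qquad a_{t+1}=a_t-\lambda_t(z_t\otimes z_t-p_t^2).$$

The data will be built from $a_1$; step 0 serves only to break ties. Expanding $z_t=p_t+h_t$ gives

$$a_t=\ell_t\otimes1+1\otimes\ell_t-\sum_{v<t}\lambda_vh_v\otimes h_v,\qquad\ell_{t+1}=\ell_t-\frac{s_t}{\tau_t}h_t.$$

Call a profile *affine* if it has the form $z=p+\sum_uc_uh_u$. Writing $\beta_{t,u}=2E[\ell_th_u]/\tau_u$, we have for such a profile

$$\tau(q)\,\Phi(a_t,z)=\sum_uc_u\tau_u\beta_{t,u}-\frac1p\sum_{v<t}\lambda_v\Big(\sum_uc_uC_{vu}\Big)^2. \tag{5}$$

Here $\beta_{0,u}=1$, and by (4),

$$\beta_{t+1,u}=\beta_{t,u}+2s_t\psi_{\min(t,u)}\quad(u\ne t),\qquad\beta_{t+1,t}=\beta_{t,t}-\frac{2p_t}{1+p_t}s_t. \tag{6}$$

Thus the $\beta_{t,u}$ with $u\ge t$ have a common value $\beta_t$, and $\beta_{t+1}=\beta_t+2\psi_ts_t$. By (5),

$$s_t=\beta_t-\gamma_t,\qquad\text{where}\quad\gamma_t=\Gamma_t\tau_t/p_t,\qquad\Gamma_t=\sum_{v<t}\lambda_v\psi_v^2\tau_v^2.$$

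Suppose inductively that $0<s_v\le\beta_v\le\beta_t$ for all $v<t$. Then $0<\lambda_v\tau_v\le2\beta_t$, so $\Gamma_t\le2\beta_t\tau_t/(9k_t)$ and

$$0\le\gamma_t\le\frac{\beta_t}{100k_t}. \tag{7}$$

Hence $0<s_t\le\beta_t<\beta_{t+1}$, and the induction continues. Note that $\Gamma_t>0$ for $t\ge1$.

From (6) and (7) we get $0\le\beta_{u+1,u}\le0.011\beta_u$. Fewer than $k_u$ later steps each add at most $2\beta_t/(3k_u)$ to this quantity. Therefore

$$0\le\beta_{t,u}\le0.7\beta_t\qquad(u<t). \tag{8}$$

By (4) and (7), $\beta_{t+1}/\beta_t\ge1+(1-22q_t)/(4k_t)$. Together with (7), this shows that $s_t$ increases strictly. It also gives $\log(\beta_{t+1}/\beta_t)\ge1/(4k_t)-6k_t^{-3/2}$. Summing over $t=1,\dots,n$, we find

$$\log\frac{\beta_m}{\beta_1}\ge\frac14\log\frac n{10001}-0.12.$$

Using (7) once more,

$$0<s_1<\dots<s_m,\qquad s_m^2>\frac{\sqrt n}{130}\,s_1^2. \tag{9}$$

**Lemma 2** *For $1\le t\le m$, the profile $z_t$ is the unique maximizer of $\Phi(a_t,z)$ among affine profiles with $0<Ez<1$.*

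*Proof* We drop the subscript $t$ from $\beta_t$, $\gamma_t$ and $\Gamma_t$. Let $c_u^+$ and $c_u^-$ be the positive and negative parts of $c_u$. Since $0\le z\le1$ on all of $\Omega$,

$$p\ge\sum_u(p_uc_u^++q_uc_u^-),\qquad q\ge\sum_u(q_uc_u^++p_uc_u^-). \tag{10}$$

Adding these inequalities gives $\sum|c_u|\le1$. The second also gives $q\ge\sum q_u|c_u|$.

Let $G=\{u\ge t:c_u>0\}$, and put

$$\alpha=\sum_{u\in G}c_u,\qquad X=\sum_{u\in G}c_u\tau_u,\qquad Y=\sum_{u\notin G}|c_u|\tau_u.$$

The function $\tau^2$ is concave and increasing on $[0,1]$ and vanishes at 0, so $\sum|c_u|\tau_u^2\le\tau(q)^2$. The Cauchy–Schwarz inequality and (10) now give

$$X+Y\le\tau(q),\qquad X\le\sqrt\alpha\,\tau(q),\qquad\alpha\tau_t\le X\le2p,\qquad p\le1-\alpha q_t. \tag{11}$$

By (8), the first sum in (5) is at most $\beta X+0.7\beta Y$.

For the second sum, note that for $v<t$,

$$\sum_uc_uC_{vu}=-\psi_v\tau_vX+\sum_{u\notin G}c_uC_{vu}.$$

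We have $|C_{vu}|\le\tau_u/(3k_v)$ for $v\ne u$, and $C_{uu}\le\tau_u$. So for each $u$,

$$\sum_{v<t}\lambda_v\tau_v\psi_v|C_{vu}|\le2\beta\tau_u\Big(\frac1{9k_t}+\frac1{3k_u}\Big)\le10^{-4}\beta\tau_u.$$

On expanding the squares, the second sum in (5) is therefore at least $\Gamma X^2-2\cdot10^{-4}\beta XY$. As $X\le2p$, we obtain

$$\tau(q)\,\Phi(a_t,z)\le\tfrac34\beta(X+Y)+X\Big(\frac\beta4-\frac{\Gamma X}p\Big).$$

By (11),

$$\frac{\Gamma X}p\ge\gamma\,\frac{\alpha p_t}{1-\alpha q_t}\ge\gamma-2\gamma(1-\alpha). \tag{12}$$

Using (11) again, and then $\sqrt\alpha\le1-(1-\alpha)/2$,

$$\Phi(a_t,z)\le\tfrac34\beta+\sqrt\alpha\Big(\frac\beta4-\gamma+2\gamma(1-\alpha)\Big)\le s_t-(1-\alpha)\Big(\frac\beta8-\frac{5\gamma}2\Big).$$

The last bracket is positive by (7). So $\Phi(a_t,z)\le s_t$, and equality requires $\alpha=1$ and equality in (12). Since $\Gamma>0$, this forces $X=\tau_t$. Then $c_t=1$ and all other $c_u$ vanish, and (10) gives $p=p_t$. Q.E.D.

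*Proof of Theorem 3* For each large $N$, assign types $\omega_1,\dots,\omega_N$ to the units so that their frequencies $\pi_N$ tend to $\pi$. We identify a kernel $a$ with the matrix $\{a(\omega_i,\omega_j)\}$. All limits below are for fixed $n$ and $N\to\infty$.

Let $\mathcal V$ be the span of $1,z_0,\dots,z_m$. Let $\mathbf H$ be the kernel of the orthogonal projection onto $\mathcal V^\perp$ in $L^2(\pi_N)$. Its entries are bounded uniformly in $N$. The similarity matrix is

$$\mathbf A=a_1-\sqrt N\,\mathbf H+\text{const},$$

with the constant chosen to make it nonnegative. Constants have no effect on scores.

*The penalty.* Consider a cluster $S$ with $2\le|S|\le N-1$; the other subsets have constant matrices. Let $g_S$ be its dictionary vector, and put $p=|S|/N=1-q$ and $\epsilon=\epsilon(\mathbf R^S)$. Let $\Delta(S)$ be the squared distance in $L^2(\pi_N)$ from the profile of $S$ to $\mathcal V$.

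With the diagonal terms included, the sum of $H_{ij}$ over $S\times S$ is $N^2\Delta(S)$, and the sum over all pairs is zero. Hence

$$N(N-1)\,(\mathbf H,\mathbf R^S-\epsilon)=N^2\Delta(S)-(1-\epsilon)\sum_{i\in S}H_{ii}+\epsilon\sum_{i\notin S}H_{ii}.$$

We have $p^2/2\le\epsilon\le p^2$ and $q\le1-\epsilon\le2q$. So the last two terms are $O(Npq)$, while $\sigma(\mathbf R^S)\ge p\sqrt{q/2}$. Uniformly in $S$, therefore,

$$(\mathbf H,g_S)=\frac N{N-1}\,\frac{\Delta(S)}{\sigma(\mathbf R^S)}+O(1/N). \tag{13}$$

*The run.* Choose any exact run for each $N$. We prove by induction on $t\le m$ that, up to a constant, the residual before step $t$ is $\mathbf B^t-\sqrt N\,\mathbf H$, where $\mathbf B^t$ has uniformly bounded entries and $\|\mathbf B^t-a_t\|\to0$. This is true for $t=1$.

The cluster $Z_t=\{i:z_t(\omega_i)=1\}$ has $\Delta(Z_t)=0$. By (13), its score tends to $s_t$. The selected cluster $S$ scores at least as much, so

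$$s_t-o(1)\le\text{score of }S\le(\mathbf B^t,g_S)-\sqrt N\,\Delta(S)+o(1). \tag{14}$$

Now $(\mathbf B^t,g_S)$ equals $\sigma(\mathbf R^S)$ times the difference between the internal and external means of $\mathbf B^t$. It is thus $O(\sigma(\mathbf R^S))$. Since $s_t>0$, it follows from (14) that $\Delta(S)\to0$ and that $|S|/N$ stays away from 0 and 1.

Every limit point $z$ of the profiles of $S$ is therefore affine, has $0<Ez<1$, and by (14) satisfies $\Phi(a_t,z)\ge s_t$. Lemma 2 gives $z=z_t$. Since $z_t$ takes only the values 0 and 1, the sets $S$ and $Z_t$ differ in $o(N)$ units.

By (14), the score of $S$ tends to $s_t$, and so its weight $\lambda$ tends to $\lambda_t$. The matrix $\mathbf B^{t+1}=\mathbf B^t-\lambda(\mathbf R^S-\epsilon)$ has the required properties, which completes the induction.

We have shown that $w_t\to s_t^2$ for $t=1,\dots,m$, however the runs are chosen. The inequalities (9) are strict, so for large $N$ the assertion holds for every exact run. Q.E.D.

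## 5. An Illustrative Example

Theorem 3 uses very large matrices, but an increase already occurs with four units. Let $a_{12}=a_{34}=1$, and let the other similarities be zero. The variance is $2/9$.

At the first step of QFA-1 with positive weights, only $\{1,2\}$ and $\{3,4\}$ have positive scores, and they are tied. Take $\{1,2\}$. The residual is then $0$ on $\{1,2\}$, $4/5$ on $\{3,4\}$, and $-1/5$ elsewhere. At the second step, $\{3,4\}$ has factor variance $16/125$. Its only competitors, $\{1,3,4\}$ and $\{2,3,4\}$, have $4/225$.

TABLE 1

| Order $t$ | Members | Weight $\lambda_t$ | Constant $\mu_t$ | Factor variance, % |
|---|---|---|---|---|
| 1 | 1, 2 | 0.80 | 0.20 | 40.0 |
| 2 | 3, 4 | 0.96 | −0.16 | 57.6 |

The two clusters are interchangeable in the data and both steps are exact, yet the second factor variance is 1.44 times the first. Disjoint clusters are negatively correlated, so removing one raises the score of the other. Part 4 accumulates many weak correlations of this sign.

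## Conclusion

Mirkin's decomposition of the variance cannot be strengthened to an ordering of the factors, even up to a constant ratio and even with exact optimization. For QFA-1 with positive weights and all subsets admissible, the worst-case ratio $w_{t+n}/w_t$ lies between $\sqrt n/130$ and $4\sqrt n$. For arbitrary dictionaries its supremum is exactly $K_n^2$. A small factor variance still carries information: after an exact step that accounts for a share $\nu$ of the residual, no later exact step accounts for more than $4\sqrt\nu$ of that residual.

The upper bound does not cover heuristic steps such as ADDI, or method QFA-2, which refits the weights. The matrices of Theorem 3 have at least $2^{n+2}$ units, and their first $n+1$ factors account for very little of the total variance. We have not determined whether matrices of polynomial size suffice. The penalty in Part 4 also relies on positivity of the weights. For signed weights with all subsets admissible, Theorem 1 applies, but we do not know whether its order is attained.
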